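# Single Branch Structure from Fixed Poles and Zeros at Periodic Setpoints: a Local Converse for Nonresonant Analytic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The poles and zeros of a linearized cascade of filters and static nonlinearities are independent of the setpoint. We prove a converse, without assuming any block structure. Consider a continuous time, single-input single-output system, given by an analytic differential equation near an equilibrium. Suppose that its linearization has full order and no pole/zero cancellation. Suppose also that no sum of its poles and zeros, with repetitions allowed, vanishes, as holds for all stable minimum phase systems. Then, for small signals, the system is exactly a finite cascade of rational (possibly improper) filters and static nonlinearities if and only if its Floquet poles and zeros are the same at all small periodic setpoints. Examples show that constant setpoints do not suffice, and that the cascade may need poles and zeros that cancel in the linearization.

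## I. Introduction

Single branch models, in which linear filters alternate with static nonlinearities, are the most widely used block-oriented models (Giri and Bai, 2010; Schoukens and Tiels, 2017). They include the Wiener, Hammerstein and Wiener-Hammerstein models, and also longer chains (Wills and Ninness, 2012). Before fitting such a model, a user would like to know whether a chain of any length can describe the system.

Conditions on Volterra or Wiener kernels are available for prescribed short structures (Haber and Unbehauen, 1990; Chen, 1995). Lauwers *et al.* (2008) and Schoukens *et al.* (2015) use linear approximations instead. The latter paper shows that a single branch system keeps its poles and zeros when the setpoint changes, while the parallel and feedback structures considered there do not. Its authors stress that these conditions are only necessary: passing the test does not show that a single branch model exists.

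In this paper we show that the test becomes exact when periodic setpoints are allowed. The result is local. It covers all analytic continuous time input-output equations whose linearization meets the regularity and nonresonance assumptions of Section II. The number of blocks is not prescribed, and the system need not be block-oriented to begin with. To our knowledge, no such characterization was available for cascades of arbitrary length.

One cannot prove this by distributing the poles and zeros over the blocks, because the cascade may need additional ones. Instead, we turn fixed poles and fixed zeros into symmetries, and use these to reduce the system once to its input and once to its output. We then rearrange the two reductions until each step is a filter between two static maps. The additional poles and zeros come from commutators of the symmetries.

Several tools have earlier sources. The height and the one-form used below go back to Cartan (1914) and Aranda-Bricaire *et al.* (1995). Reduction of control systems by symmetries is studied by Grizzle and Marcus (1985), and is linked to feed-forward forms by Respondek and Tall (2004). The rearrangement is a peak reduction in the sense of Whitehead (1936).

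Sections II and III set up the framework. Section IV contains the main theorem, and Section V gives two examples.

## II. Class of systems and setpoints

### A. Class of systems

We consider systems
$$F(y,\dot y,\dots,y^{(n)},u,\dot u,\dots,u^{(m)})=0, \tag{1}$$
with $F$ real analytic near the origin and $F(0)=0$. The linear part of $F$ is written as $A(s)y-B(s)u$, with $s=d/dt$.

*Assumption 1 (regular linearization).* The polynomials $A$ and $B$ are coprime, and have degrees $n$ and $m$.

*Assumption 2 (nonresonance).* Let $\Gamma$ be the set of all nonempty finite sums of roots of $AB$, with repetitions allowed. Then $0\notin\Gamma$.

Both assumptions hold throughout the paper. They are unchanged when $u$ and $y$ are exchanged, which gives the *inverse system*.

Remarks:

i) An analytic state space model with a minimal linearization and a well defined relative degree leads to (1) and Assumption 1, by eliminating the state.

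ii) Assumption 2 holds for stable minimum phase systems. It also holds for almost all other pole/zero configurations, since it can fail only if the real parts satisfy an integer relation.

iii) The set $\Gamma$ is closed under addition and conjugation. Hence it does not meet the imaginary axis.

iv) Every finite nonempty set $E\subset\Gamma$ has a *maximal* element, meaning an element $\nu$ with $(\nu+\Gamma)\cap E=\emptyset$. Otherwise we could keep adding elements of $\Gamma$ within $E$ until a value repeats, which gives $0\in\Gamma$.

### B. Small signals and single branch systems

Let $C_b^K$ be the space of functions on $\mathbb R$ with bounded continuous derivatives of order $0,\dots,K$, with norm $\|\cdot\|_K$. A statement holds *for small inputs* if there are $K$ and $\varepsilon>0$ such that it holds whenever $\|u\|_K<\varepsilon$.

Since $A$ has no imaginary roots, $A(s):C_b^{K+n}\to C_b^K$ is invertible. By the implicit function theorem, every small input has a unique small response $y$, which depends analytically on $u$. The response to a periodic input is periodic. For a stable system, it is the usual steady state response.

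**Definition 1.** *Single branch system*

The system (1) is a single branch system if, for small inputs,
$$y=f_k\circ G_k\circ\cdots\circ f_1\circ G_1\circ f_0\,(u). \tag{2}$$
The $f_j$ are static analytic functions with $f_j(0)=0$ and $f_j'(0)\neq0$. The $G_j$ are nonzero real rational filters without poles or zeros on the imaginary axis. Each filter returns the unique bounded solution of its differential equation. □

The filters may be improper, so the inverse of a single branch system is again a single branch system.

### C. Periodic setpoints

A *periodic setpoint* is a small $T$-periodic input together with its response. Linearizing (1) around it gives
$$\mathcal A\,\delta y=\mathcal B\,\delta u,\qquad \mathcal A=\sum_{i=0}^n\frac{\partial F}{\partial y^{(i)}}s^i,\qquad \mathcal B=-\sum_{j=0}^m\frac{\partial F}{\partial u^{(j)}}s^j, \tag{3}$$
with $T$-periodic coefficients.

**Definition 2.** *Fixed poles and zeros*

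The poles are fixed if, for all small periodic setpoints of any period $T$, the Floquet multipliers of $\mathcal A\,\delta y=0$ are the numbers $e^{\lambda T}$, where $\lambda$ runs through the roots of $A$ with multiplicity. The zeros are fixed if the same holds for $\mathcal B\,\delta u=0$ and the roots of $B$. □

For constant setpoints, this is the condition of Schoukens *et al.* (2015). The zeros of a system are the poles of its inverse.

## III. Linearization, factors and symmetries

### A. Linearization of cascaded systems

**Theorem 3.** *A single branch system has fixed poles and fixed zeros.*

Proof: See Appendix 1. □

The remainder of this section prepares the converse.

### B. Factors of a system

Put $\xi=(y,\dots,y^{(n-1)})$ and $u_j=u^{(j)}$, and solve (1) for $y^{(n)}$. Let $\mathcal O$ be the ring of analytic germs at the origin in finitely many of the variables $\xi,u_0,u_1,\dots$. Its elements are the signals that can be computed from $u$, $y$ and their derivatives. The time derivative along (1) is a derivation $D$ of $\mathcal O$, and $(Dg)(0)=0$ for all $g$. By Assumption 1, the inverse system gives the same ring.

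**Definition 4.** *Factor and height*

Let $x_1,\dots,x_N,v\in\mathcal O$ vanish at the origin, and let $Dx=\Phi(x,v)$ with $\Phi$ analytic. Suppose that the *coordinates*
$$x_1,\dots,x_N,\ v,\ Dv,\ D^2v,\dots \tag{4}$$
have independent differentials at the origin. The ring $R$ of analytic functions of finitely many of them is a *factor*, and $(x,v)$ is a *realization* of $R$ of order $N$. The *height* $h(R)$ is the least order of a realization. If $N=0$, we write $R=\langle v\rangle$ and call $v$ a *generator*. □

The ring $\mathcal O$ is a factor, with $x=(\xi,u_0,\dots,u_{m-1})$ and $v=u_m$. The rings $\langle u\rangle$ and $\langle y\rangle$ are factors of height zero.

We extend $D$ to differential forms, as a derivation that commutes with $d$.

**Theorem 5.** *Every realization of a factor $R$ has a controllable linearization at the origin. There is a one-form $\omega$, unique up to multiplication by a unit of $R$, such that the forms $\omega_i=D^i\omega$, $i\ge0$, are a basis of the one-forms of $R$. Put*
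$$R_k=\{g\in R:\ dg\in\operatorname{span}(\omega_0,\dots,\omega_{k-1})\}.$$
*For every realization of order $N$ and every $k\ge N$, the ring $R_k$ consists of the functions of the first $k$ coordinates in (4).*

Proof: See Appendix 2. □

### C. Symmetries

Vector fields may have complex coefficients. We complexify the rings when needed, without changing the notation.

**Definition 6.** *Symmetry and step*

A *symmetry* of $R$ with *exponent* $\nu\in\mathbb C$ is a vector field $W$ on $R$ that maps $R_k$ into itself for all large $k$, and satisfies
$$WD=(D+\nu)W.$$
It is *regular* if it does not vanish at the origin.

An *elementary set* $\mathfrak a$ is either one real regular symmetry with a real exponent in $\Gamma$, or a commuting pair $W,\overline W$ of regular symmetries with nonreal exponents in $\Gamma$. Let $R^{\mathfrak a}$ consist of the elements of $R$ that are annihilated by $\mathfrak a$. We call $R\to R^{\mathfrak a}$ a *step*. □

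Along every trajectory, $e^{\nu t}W$ solves the linearized equations. A symmetry is therefore a nonlinear counterpart of a mode. The bracket of two symmetries is a symmetry, and the exponents add.

The Lie derivative satisfies $L_WD=(D+\nu)L_W$. If the highest term of $L_W\omega$ involved $\omega_p$ with $p\ge1$, then $L_W\omega_{k-1}$ would involve $\omega_{k-1+p}$. This is impossible for large $k$, since $W$ preserves $R_k$. Hence, with $\varphi=\omega(W)$ and some $c\in R$,
$$L_W\omega=c\,\omega,\qquad L_W\omega_i=(D+\nu)^i(c\,\omega),\qquad \omega_i(W)=(D+\nu)^i\varphi. \tag{5}$$
It follows that $W$ preserves every $R_k$. At the origin,
$$\omega_i(W)(0)=\nu^i\varphi(0), \tag{6}$$
so $W$ is regular if and only if $\varphi(0)\neq0$.

**Theorem 7.** *Let $\mathfrak a$ be a set of $p\geq 1$ commuting regular symmetries of $R$ with distinct exponents, closed under conjugation. Then its common kernel $R^{\mathfrak a}$ is a factor, and*
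$$h(R^{\mathfrak a})\le\max(h(R)-p,0).$$
*A regular symmetry that commutes with $\mathfrak a$, and whose exponent differs from those of $\mathfrak a$, restricts to a regular symmetry of $R^{\mathfrak a}$.*

Proof: See Appendix 2. □

At height zero, a step is a filter between two static maps.

**Theorem 8.** *Two generators of a factor of height zero are related by an invertible analytic static map. If $\langle w\rangle\to R'$ is a step with exponent $\nu$, then*
$$R'=\langle\pi_\nu(D)\psi(w)\rangle,$$
*where $\psi$ is an invertible analytic static map and $\pi_\nu$ is the real minimal polynomial of $\nu$.*

Proof: By Theorem 5, $R_1$ is the ring of functions of any generator. This proves the first claim.

It also gives $Ww=b(w)$ with $b(0)\ne0$. For a complex pair, $[W,\overline W]=0$ gives $b\bar b'=\bar bb'$, so $b$ becomes real after scaling $W$ by a constant. Take $\psi'=1/b$ and $\psi(0)=0$. Then $WD^j\psi(w)=\nu^j$. Hence $\pi_\nu(D)\psi(w)$ and its derivatives are invariant. For large $k$ they provide $k-\deg\pi_\nu$ independent invariants in $R_k$, which is a complete set. □

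At positive height, there are very few symmetries.

**Theorem 9.** *If $h(R)>0$, then every nonzero symmetry of $R$ is regular, symmetries with the same exponent are proportional, and only finitely many exponents occur.*

Proof: See Appendix 3. □

Remark: For $\nu=0$, the first claim is an infinitesimal form of a result of Respondek and Tall (2002). For related finiteness theorems, see Kruglikov (2011).

## IV. Structure discrimination of single branch systems

### A. Systems with fixed poles

**Theorem 10.** *If the poles are fixed, there is a finite chain of steps from $\mathcal O$ to $\langle u\rangle$. If the zeros are fixed, there is such a chain from $\mathcal O$ to $\langle y\rangle$.*

Proof: See Appendix 4. □

### B. Systems with fixed poles and fixed zeros

**Theorem 11.** *Under Assumptions 1 and 2, the analytic system (1) is a single branch system (Definition 1) if and only if its poles and zeros are fixed at small periodic setpoints (Definition 2).*

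*In that case, the cascade can be chosen such that all poles and zeros of its filters belong to $\Gamma$, and each internal signal is an analytic function of $u$, $y$ and finitely many of their derivatives. For a stable minimum phase system, all these poles and zeros lie in the open left half plane.*

Proof: Theorem 3 gives one direction. For the other, assume that the poles and zeros are fixed.

A *path* is a finite sequence of factors that starts at $\langle u\rangle$, ends at $\langle y\rangle$, and in which neighbors are related by a step in either direction. Theorem 10 provides the path
$$\langle u\rangle\leftarrow\cdots\leftarrow\mathcal O\to\cdots\to\langle y\rangle.$$

*1) Removing a peak.* Suppose that the largest height on a path is $H>0$, and let $R$ be an entry of height $H$. It is not an end point. By Theorem 7, a step that arrives at $R$ must start at a height above $H$. Hence both steps leave $R$, and the path contains
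$$R^{\mathfrak a}\leftarrow R\to R^{\mathfrak b}. \tag{7}$$

Let $E$ be the set of exponents in $\Gamma$ of the nonzero symmetries of $R$. It is nonempty, and it is finite by Theorem 9. Choose a maximal $\nu\in E$, and a nonzero symmetry $W$ with exponent $\nu$. By Theorem 9, $W$ is regular, and it can be taken real if $\nu$ is real.

The bracket of $W$ with any symmetry with exponent in $\Gamma$ has its exponent in $\nu+\Gamma$, so it is zero. By conjugation, the same holds for $\overline W$. Hence $\mathfrak c=\{W,\overline W\}$ is an elementary set, and it commutes with both $\mathfrak a$ and $\mathfrak b$.

If $\mathfrak a$ and $\mathfrak c$ share an exponent, then $R^{\mathfrak a}=R^{\mathfrak c}$ by Theorem 9. Otherwise, Theorem 7 shows that $R^{\mathfrak a}\to R^{\mathfrak a\cup\mathfrak c}$ and $R^{\mathfrak c}\to R^{\mathfrak a\cup\mathfrak c}$ are steps. The same holds for $\mathfrak b$. We can therefore replace (7) by
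$$R^{\mathfrak a}\to R^{\mathfrak a\cup\mathfrak c}\leftarrow R^{\mathfrak c}\to R^{\mathfrak b\cup\mathfrak c}\leftarrow R^{\mathfrak b},$$
omitting the left half if $R^{\mathfrak a}=R^{\mathfrak c}$ and the right half if $R^{\mathfrak b}=R^{\mathfrak c}$. All these factors have a height below $H$.

*2) Termination.* Each replacement removes one entry of height $H$. After finitely many replacements, the largest height drops. By induction, there is a path on which all heights are zero.

*3) Construction of the cascade.* If this path has no steps, then $y$ is a static function of $u$ by Theorem 8. Otherwise, choose generators $w_0=u,w_1,\dots,w_l=y$ of its entries. By Theorem 8, for each $i$ either
$$w_{i+1}=\chi\big(\pi_\nu(D)\psi(w_i)\big)\qquad\text{or}\qquad \pi_\nu(D)\psi(w_{i+1})=\chi(w_i),$$
with invertible static maps $\chi,\psi$ and some $\nu\in\Gamma$, all depending on $i$.

These finitely many identities in $\mathcal O$ hold along the response to every small input, and all signals in them are bounded. Since $\pi_\nu$ has no imaginary roots, the second equation has only one bounded solution $\psi(w_{i+1})$. Hence $w_{i+1}$ is obtained from $w_i$ by a static map, the filter $\pi_\nu$ or $1/\pi_\nu$, and another static map. This gives (2), with the stated properties. □

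### C. Checking the structure with one multisine

Definition 2 involves all small periodic setpoints. A single generic one is enough, provided that it has sufficiently many harmonics.

**Theorem 12.** *Suppose that (1) meets Assumptions 1 and 2, and is not a single branch system. Then there are $\varepsilon>0$ and $N_0$ with the following property. For every $N\geq N_0$, consider the real multisines*
$$u(t)=\sum_{|k|\le N}U_ke^{2\pi\mathrm ikt/T},\qquad \|u\|_m<\varepsilon.$$
*For almost every choice of $T$ and of the $U_k$, the pole or zero multipliers differ from the values in Definition 2.*

Proof: Choose $\varepsilon$ such that the response exists, $\mathcal A$ is invertible, and the leading coefficients in (3) do not vanish for $\|u\|_m<\varepsilon$. By Theorem 11, some periodic setpoint in this ball moves a multiplier. By continuity and Fejér's theorem, so does a multisine with some number $N_0$ of harmonics.

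Rescale the period to one. The implicit function theorem shows that the characteristic polynomials of the two monodromy matrices depend analytically on $T$ and on the real and imaginary parts of the $U_k$. The parameter set is open and connected. At least one coefficient differs from its nominal value by a nonzero analytic function, and the zero set of that function has measure zero. □

*Discussion:*

1) Under the assumptions of Theorem 11, a system that passes the test can be redrawn as a single branch, whatever loops or parallel paths its physical description contains.

2) If a stable system has zeros in the right half plane, the theorem allows filters with poles there. Such filters act noncausally.

3) Assumption 2 supplies the maximal exponents and keeps the filters away from the imaginary axis. We do not know whether it can be replaced by the mere absence of imaginary poles and zeros.

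## V. Examples

### A. Constant setpoints are not sufficient

Consider
$$\dot x=-x+u,\qquad y=x+u+(u-x)^2.$$
At every constant setpoint, the linearization is $(s+2)/(s+1)$. At a periodic setpoint we use $y=2x+\dot x+\dot x^2$. The condition $\delta y=0$ becomes $2\,\delta x+(1+2\dot x)\,\delta\dot x=0$, with Floquet exponent
$$-\frac2T\int_0^T\frac{dt}{1+2\dot x}.$$
Since $\dot x$ has mean zero, Jensen's inequality shows that this is below $-2$ at every small nonconstant setpoint. The system passes the test at all constant setpoints, but by Theorem 3 it is not a single branch system.

### B. Cancelling poles and zeros can be unavoidable

Around the equilibrium $(u,y)=(1/3,4/3)$, consider
$$\dot w+w=\sqrt{\dot u+3u},\qquad y=u+w^2. \tag{8}$$
Substituting $w=\sqrt{y-u}$ gives a system (1) with $n=m=1$ and linearization $2(s+2)/(s+1)$. The identity
$$(\dot w+2w)^2-(\dot w+w)^2=(s+3)\,w^2$$
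shows that also $\dot w+2w=\sqrt{\dot y+3y}$. Hence the pole is fixed at $-1$ and the zero at $-2$.

In the coordinates $(u,w)$, the corresponding symmetries are $\partial_w$ and $\partial_w-2w\,\partial_u$. Their bracket is $-2\,\partial_u$, with exponent $-3$. This exponent appears in the cascade
$$u\ \to\ (s+3)\ \to\ \sqrt{\,\cdot\,}\ \to\ \frac{s+2}{s+1}\ \to\ (\cdot)^2\ \to\ \frac1{s+3}\ \to\ y.$$

No cascade without a cancellation exists. Such a cascade would contain just one pole and one zero, which leaves two cases.

- The pole comes first, or shares a block with the zero. Then $\dot x=-x+f_0(u)$ and $y=g(x,u)$ with $\partial g/\partial x\neq0$. So $\dot y$ is affine in $\dot u$ for given $u,y$.
- The zero comes first. Then $(s+1)f_2^{-1}(y)=f_1((s+2)f_0(u))$. So $\partial\dot y/\partial\dot u$ is a function of $y$ times a function of $(u,\dot u)$.

By controllability, all nearby values of $(u,\dot u,y)$ occur. For (8) we have
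$$\frac{\partial\dot y}{\partial\dot u}=1+\sqrt{\frac{y-u}{\dot u+3u}},$$
which fits neither case. Distributing the observed poles and zeros over the blocks, as is done for Wiener-Hammerstein models (Sjöberg and Schoukens, 2012), can therefore miss longer cascades.

## VI. Conclusions

For analytic continuous time systems with a regular and nonresonant linearization, fixed poles and zeros at small periodic setpoints are necessary and sufficient for an exact local single branch model, with improper filters allowed. Linearizations can thus confirm this structure as well as reject it. The resonant case, discrete time systems, and the effect of measurement noise are not covered here.

## Appendix 1: Proof of Theorem 3

Take $K$ large, and differentiate (2) at a $T$-periodic setpoint. For $\delta u\in C_b^K$, the bounded solution of (3) is
$$\delta y=\alpha_kG_k\cdots\alpha_1G_1\alpha_0\,\delta u, \tag{9}$$
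with $T$-periodic gains $\alpha_j(t)$.

The following two properties hold at the origin. They persist under small perturbations of the coefficients, so they hold for small setpoints, uniformly in $T$.

- The operator $\mathcal A:C_b^n\to C_b^0$ is invertible. Hence no multiplier has modulus one.
- The linearized system with state $(\delta\xi,\delta u_0,\dots,\delta u_K)$ and input $\delta u_{K+1}$ is controllable on $[0,1]$. At the origin, this holds because $A$ and $B$ are coprime.

Let $\eta\neq0$ satisfy $\mathcal A\eta=0$ and $\eta(t+T)=\rho\,\eta(t)$, and suppose that $|\rho|<1$. By controllability, some complex $\delta u\in C_b^K$ supported in $[0,1]$ gives a solution with $\delta y=0$ for $t\le0$ and $\delta y=\eta$ for $t\ge1$. This solution is bounded, so it equals (9).

Let $\sigma$ be the shift by $T$, which commutes with the gains. Suppose that a polynomial $Q(\sigma)$ annihilates the input of $G_j$ on $[1,\infty)$. Then $Q(\sigma)$ applied to the output solves the homogeneous equation of $G_j$ there. So the output is annihilated by $Q(\sigma)\prod_\nu(\sigma-e^{\nu T})$, where $\nu$ runs through the poles of $G_j$ with multiplicity.

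Starting from $\delta u=0$ on $[1,\infty)$, we find that $\rho=e^{\nu T}$ for a pole $\nu$ of one of the filters. For $|\rho|>1$, the same argument applies in reversed time.

Along the setpoints $\tau u$, $0\le\tau\le1$, the multipliers thus vary continuously within a finite set. They keep their values at $\tau=0$, so the poles are fixed. Applying this to the inverse cascade shows that the zeros are fixed.

## Appendix 2: Proofs of Theorems 5 and 7

*Theorem 5.* The differentials at the origin of the elements of $\mathcal O$ form an $\mathbb R[s]$-module, with $s$ acting as $D$. This module is $\mathbb R[s]^2/\mathbb R[s](A,-B)$, which is torsion free because $A$ and $B$ are coprime. An uncontrollable mode of a realization would give a nonzero torsion element. This proves the first claim.

For $N=0$, take $\omega=dv$. For $N>0$, put
$$J=\partial\Phi/\partial x,\qquad b_0=\partial\Phi/\partial v,\qquad b_{j+1}=Jb_j-Db_j.$$
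At the origin, $[b_0,\dots,b_{N-1}]$ is the controllability matrix. So there is an analytic row $c_0$ with $c_0b_j=0$ for $j<N-1$ and $c_0b_{N-1}=1$.

Put $c_{i+1}=Dc_i+c_iJ$. From $D(c_ib_j)=c_{i+1}b_j-c_ib_{j+1}$ we find, by induction on $i$, that $c_ib_j=0$ for $i+j<N-1$ and $c_ib_j=1$ for $i+j=N-1$. Hence $c_0,\dots,c_{N-1}$ are independent at the origin. With $\omega=c_0\,dx$ we get
$$\omega_i=c_i\,dx\quad(i<N),\qquad \omega_N=c_N\,dx+dv.$$
By further differentiation, $\omega_{N+j}$ equals $dD^jv$ plus a combination of earlier coordinate differentials. This proves the basis property and the description of $R_k$.

If $\tilde\omega$ is another such form, then $\tilde\omega=P\omega$ and $\omega=Q\tilde\omega$ for operators $P,Q\in R[D]$ with $QP=1$. Since $R$ has no zero divisors, the degrees add. So $P$ is a unit of $R$.

*Theorem 7.* Put $k=\max(h(R),p)$. By (6) and the Vandermonde determinant, the fields of $\mathfrak a$ are independent at the origin on the space of the first $k$ coordinates. Their real and imaginary parts span an involutive distribution of rank $p$. The Frobenius theorem gives $k-p$ independent invariants $\tilde x$ in $R_k$, and one more invariant $\tilde v$ in $R_{k+1}$. We take them to vanish at the origin.

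The coefficient of $\omega_k$ in $d\tilde v$ is nonzero at the origin, since otherwise $d\tilde v(0)$ would be a combination of the $d\tilde x(0)$. Now $D$ maps invariants to invariants. So $D^j\tilde v$ is an invariant in $R_{k+1+j}$, whose differential has a nonzero coefficient of $\omega_{k+j}$ at the origin. By counting, $\tilde x,\tilde v,\dots,D^j\tilde v$ is a complete set of invariants in $R_{k+1+j}$. In particular, $D\tilde x$ is a function of $(\tilde x,\tilde v)$.

Thus $R^{\mathfrak a}$ has a realization of order $k-p$, and $(R^{\mathfrak a})_{l-p}=R^{\mathfrak a}\cap R_l$ for $l\ge k$. A symmetry $Z$ that commutes with $\mathfrak a$ preserves these rings, so it restricts to a symmetry. If $Z$ is regular and has a different exponent, then (6) shows that $Z(0)$ is independent of the fields of $\mathfrak a$ on $R_l$, for $l>k$. Hence the restriction is regular.

## Appendix 3: Proof of Theorem 9

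The following lemma holds at any height.

**Lemma 13.** *Let $W\ne0$ be a symmetry of a factor $R$, and let $0\neq a\in R$. If $L_W(a\omega)=0$, or if $Wa=0$ and $a(0)=0$, then $W$ is regular.*

Proof: The hypothesis reads $Wa+\kappa ca=0$, with $\kappa=1$ or $\kappa=0$. Suppose that $W$ is not regular. By (5), $\varphi\neq0$, so $\varphi$ vanishes at the origin to some exact order $r\ge1$. We write $O(r)$ for terms that vanish to order at least $r$.

Make a linear change to coordinates $w_i$ with $dw_i=\omega_i$ at the origin. Then $Dw_i=w_{i+1}+O(2)$, and (5) gives $W=O(r)$. Cartan's formula gives
$$c\,\omega=d\varphi+\iota_Wd\omega=d\varphi+O(r).$$
So the lowest order part of $\varphi$ depends only on $w_0$. After scaling $W$, we obtain from (5)
$$c=rw_0^{r-1}+O(r),\qquad Ww_0=w_0^r+O(r+1),$$
$$Ww_i=rw_0^{r-1}w_i+q_i(w_0,\dots,w_{i-1})+O(r+1)\qquad(i\ge1),$$
with $q_i$ homogeneous of degree $r$.

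Order the monomials lexicographically, with higher indices more significant. Let $w^\mu$ be the largest monomial in the lowest order part of $a$, with coefficient $a_\mu\neq0$. The terms $q_i\,\partial/\partial w_i$ only produce smaller monomials. Hence the coefficient of $w_0^{r-1}w^\mu$ in $Wa+\kappa ca$ is
$$\Big(\mu_0+r\sum_{i\ge1}\mu_i+\kappa r\Big)a_\mu.$$
This is nonzero, because $\kappa=1$ or $\mu\neq0$. We have a contradiction. □

Assume now that $h(R)>0$.

*1) An invariant form.* If $\omega\wedge d\omega=0$, the Frobenius theorem allows us to take $\omega=dw$ with $w(0)=0$. Then $w,\dots,D^{k-1}w$ are coordinates of $R_k$ for all large $k$, so $R=\langle w\rangle$. This is excluded. Hence, modulo $\omega$,
$$d\omega\equiv\sum_{1\le i<j}a_{ij}\,\omega_i\wedge\omega_j\not\equiv0.$$
Let $a=a_{ij}$ be a nonzero coefficient for which $i+j$ is largest.

For any symmetry, (5) gives $L_Wd\omega\equiv c\,d\omega$, while $L_W\omega_l$ equals $c\,\omega_l$ plus terms of lower index. Comparing the coefficients of $\omega_i\wedge\omega_j$ gives $Wa+2ca=ca$. So $\theta=a\omega$ satisfies $L_W\theta=0$ for every symmetry.

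By Lemma 13, every nonzero symmetry is regular. Two symmetries with the same exponent have a nontrivial linear combination with $\varphi(0)=0$, so they are proportional.

*2) A nonconstant invariant.* The forms $\theta_k=D^k\theta$ are a basis over the fraction field of $R$, and $L_W\theta_k=(D+\nu)^kL_W\theta=0$. So the coefficients in the finite sum
$$d\theta=\sum_{k<l}e_{kl}\,\theta_k\wedge\theta_l$$
are annihilated by all symmetries. We claim that they are not all constant. The degree count that follows is the one used to classify Lie conformal algebras of rank one (D'Andrea and Kac, 1998).

Suppose that they are constant. Let $E_\alpha$ be the vector with $\theta_k(E_\alpha)=\alpha^k$, and put
$$P(\alpha,\beta)=d\theta(E_\alpha,E_\beta)=\sum_{k<l}e_{kl}(\alpha^k\beta^l-\alpha^l\beta^k).$$
Since $\theta\wedge d\theta\ne0$, the degree $p$ of $P$ in $\alpha$ is at least $2$. Let $\ell(\beta)$ be the coefficient of $\alpha^p$.

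From $d\theta_k=D^kd\theta$ we get $d\theta_k(E_\alpha,E_\beta)=(\alpha+\beta)^kP(\alpha,\beta)$. Evaluating $d(d\theta)=0$ on $E_\alpha,E_\beta,E_\gamma$ then gives
$$P(\alpha,\beta)P(\alpha+\beta,\gamma)-P(\alpha,\gamma)P(\alpha+\gamma,\beta)=P(\beta,\gamma)P(\alpha,\beta+\gamma).$$
On the left, the coefficient of $\alpha^{2p-1}$ is $p(\beta-\gamma)\ell(\beta)\ell(\gamma)\neq0$. The right side has degree $p<2p-1$ in $\alpha$. This proves the claim.

*3) Finitely many exponents.* Take the differential of a nonconstant $e_{kl}$ and clear the denominators. This gives a nonzero form $\sum_ig_i\omega_i$, with $g_i\in R$, that vanishes on all symmetries. By (5),
$$\sum_ig_i\,(D+\nu)^i\varphi=0.$$
Let $q$ be the least order of vanishing among the $g_i$, and let $g_i^*$ be the part of $g_i$ of degree $q$. Since $\varphi(0)\neq0$, the terms of degree $q$ give $\sum_i\nu^ig_i^*=0$. This is a nontrivial polynomial condition on $\nu$, so it has finitely many solutions.

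## Appendix 4: Proof of Theorem 10

It is enough to treat the poles, since the second claim is the first one for the inverse system.

Call a factor *driven* if it has coordinates $\xi\in\mathbb R^q,u_0,u_1,\dots$ such that, for some $K$:

- $D\xi=g(\xi,u_0,\dots,u_K)$;
- the eigenvalues $\lambda_1,\dots,\lambda_q$ of $g_\xi(0)$ are roots of $A$, where $g_\xi=\partial g/\partial\xi$;
- along every $T$-periodic solution for which $z=(\xi,u_0,\dots,u_K)$ stays in a fixed neighborhood $V$ of the origin, the multipliers of $\delta\dot\xi=g_\xi\,\delta\xi$ are the $e^{\lambda_iT}$.

The value of $K$ may always be increased. The factor $\mathcal O$ is driven because the poles are fixed, and a driven factor with $q=0$ is $\langle u\rangle$. We show that a driven factor with $q>0$ has a step to a driven factor with a smaller $q$.

*1) A common eigenvector.* Regard $z$ as the state and $u_{K+1}$ as a piecewise continuous control. For a trajectory $\gamma$ in $V$, let $T_\gamma$ be its duration and $M_\gamma$ the transition matrix of $\delta\dot\xi=g_\xi\,\delta\xi$. A *loop* is a trajectory from $0$ to $0$. Repeating a loop gives a periodic solution, so
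$$\operatorname{tr}M_\gamma=\sum_ie^{\lambda_iT_\gamma}.$$

The loops form a monoid under concatenation. The maps $\gamma\mapsto M_\gamma$ and $\gamma\mapsto\operatorname{diag}(e^{\lambda_iT_\gamma})$ are two representations with the same trace. Finite-dimensional modules over a complex algebra with the same trace function have the same composition factors (the Brauer-Nesbitt theorem; Lam, 2001, §7). An irreducible submodule of the first representation is therefore a line. So there are $e\neq0$ and $\lambda\in\{\lambda_i\}$ with
$$M_\gamma e=e^{\lambda T_\gamma}e\qquad\text{for all loops }\gamma. \tag{10}$$

*2) A symmetry that annihilates $u$.* We extend $e$ by closing trajectories into loops, an idea familiar from Livšic (1972).

The linearization is controllable by Theorem 5. By the inverse function theorem, there is a finite-dimensional linear family of controls on $[0,1]$ whose end point map from the origin is a local analytic diffeomorphism. The same holds in reversed time. So every $z$ near the origin can be reached from $0$ by a trajectory $\gamma$ in $V$, and returned to $0$ by a trajectory $\gamma'$ in $V$. Define
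$$\zeta(z)=e^{-\lambda T_\gamma}M_\gamma e.$$
By (10), this equals $e^{\lambda T_{\gamma'}}M_{\gamma'}^{-1}e$, so it does not depend on $\gamma$. The analytic family of controls shows that $\zeta$ is analytic, and $\zeta(0)=e$.

Prolonging $\gamma$ by a short constant control and differentiating gives $(D+\lambda)\zeta=g_\xi\zeta$. Hence $W\xi=\zeta$, $Wu_j=0$ defines a nonzero symmetry with exponent $\lambda$.

*3) An elementary set.* Consider all symmetries that annihilate $u$. They annihilate every $u_j$, and they are closed under brackets and conjugation. The nonzero ones are regular, by Lemma 13 with $a=u$. Evaluating $(D+\nu)W\xi=g_\xi W\xi$ at the origin shows that their exponents are among the $\lambda_i$.

Choose a nonzero one, $W$, whose exponent $\nu$ is maximal among these exponents. If $\nu$ is not real, maximality gives $[W,\overline W]=0$. If $\nu$ is real, replace $W$ by a nonzero real or imaginary part. In both cases we obtain an elementary set $\mathfrak a$.

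*4) The reduced factor is driven.* Increase $K$ so that $W$ acts on the $z$-space. The fields of $\mathfrak a$ commute, are independent, and leave $u_0,\dots,u_K$ unchanged. Straightening them, we replace $\xi$ by analytic functions $(\tilde\xi,\eta)$ of $z$ that vanish at the origin, with $W\tilde\xi=0$ and $W\eta=1$. For a complex pair, $\eta$ is complex and $\overline W\eta=0$.

Both $D\tilde\xi$ and $D\eta-\nu\eta$ are annihilated by $\mathfrak a$. Hence
$$D\tilde\xi=\tilde g(\tilde\xi,u_0,\dots,u_{K+1}),\qquad D\eta=\nu\eta+b(\tilde\xi,u_0,\dots,u_{K+1}),$$
and the reduced factor has the coordinates $\tilde\xi,u_0,u_1,\dots$.

Since $\operatorname{Re}\nu\ne0$, a small periodic solution of the first equation lifts to a periodic solution of both, with $|\eta|\le\sup|b|/|\operatorname{Re}\nu|$. The change of coordinates is periodic along this solution, so it preserves the multipliers. In the new coordinates, the variational equation is block triangular. The $\eta$-block contributes the multiplier $e^{\nu T}$, together with its conjugate for a complex pair. The $\tilde\xi$-block therefore has the remaining multipliers $e^{\lambda_iT}$, and at the origin it has the remaining eigenvalues $\lambda_i$.

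So the reduced factor is driven, and induction on $q$ completes the proof.

## References

Aranda-Bricaire E., C.H. Moog and J.-B. Pomet (1995). A linear algebraic framework for dynamic feedback linearization. *IEEE Trans. on Automatic Control*, 40, pp. 127-132.

Cartan É. (1914). Sur l'équivalence absolue de certains systèmes d'équations différentielles et sur certaines familles de courbes. *Bull. Soc. Math. France*, 42, pp. 12-48.

Chen H.-W. (1995). Modeling and identification of parallel nonlinear systems: structural classification and parameter estimation methods. *Proc. of the IEEE*, 83, pp. 39-66.

D'Andrea A. and V.G. Kac (1998). Structure theory of finite conformal algebras. *Selecta Mathematica*, 4, pp. 377-418.

Giri F. and E.W. Bai (Eds.) (2010). *Block-oriented Nonlinear System Identification*. Springer.

Grizzle J.W. and S.I. Marcus (1985). The structure of nonlinear control systems possessing symmetries. *IEEE Trans. on Automatic Control*, 30, pp. 248-258.

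Haber R. and H. Unbehauen (1990). Structure identification of nonlinear dynamic systems: a survey on input/output approaches. *Automatica*, 26, pp. 651-677.

Kruglikov B. (2011). Finite-dimensionality in Tanaka theory. *Ann. Inst. H. Poincaré, Analyse Non Linéaire*, 28, pp. 75-90.

Lam T.Y. (2001). *A First Course in Noncommutative Rings*, 2nd edition. Springer.

Lauwers L., J. Schoukens, R. Pintelon and M. Enqvist (2008). A nonlinear block structure identification procedure using frequency response function measurements. *IEEE Trans. on Instrum. and Meas.*, 57, pp. 2257-2264.

Livšic A.N. (1972). Cohomology of dynamical systems. *Math. USSR Izvestija*, 6, pp. 1278-1301.

Respondek W. and I.A. Tall (2002). Nonlinearizable single-input control systems do not admit stationary symmetries. *Systems & Control Letters*, 46, pp. 1-16.

Respondek W. and I.A. Tall (2004). Strict feedforward form and symmetries of nonlinear control systems. *43rd IEEE Conference on Decision and Control*, pp. 1611-1616.

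Schoukens J., R. Pintelon, Y. Rolain, M. Schoukens, K. Tiels, L. Vanbeylen, A. Van Mulders and G. Vandersteen (2015). Structure discrimination in block-oriented models using linear approximations: a theoretic framework. *Automatica*, 53, pp. 225-234. arXiv:1804.09648.

Schoukens M. and K. Tiels (2017). Identification of block-oriented nonlinear systems starting from linear approximations: a survey. *Automatica*, 85, pp. 272-292.

Sjöberg J. and J. Schoukens (2012). Initializing Wiener-Hammerstein models based on partitioning of the best linear approximation. *Automatica*, 48, pp. 353-359.

Whitehead J.H.C. (1936). On equivalent sets of elements in a free group. *Annals of Mathematics*, 37, pp. 782-800.

Wills A. and B. Ninness (2012). Generalised Hammerstein-Wiener system estimation and a benchmark application. *Control Engineering Practice*, 20, pp. 1097-1108.
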